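# When Placebo Tests Certify Counterfactual Estimators: Sharp Guarantees for Dynamic Treatment Effects with Time-Series Cross-Sectional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual estimators fit a model to untreated observations and extrapolate it to treated ones. Placebo tests are usually regarded as suggestive evidence for this extrapolation. This paper shows that they can certify it when treatment starts at many different dates. We assume that mean untreated outcomes are bounded and have low rank. The factors may be arbitrarily weak or nonstationary, and they may determine treatment timing exactly. We prove that an observable statistic of the pretreatment residuals bounds the error of every low-rank counterfactual estimate of the effect $s$ periods after onset. This effect is uniformly consistently estimable if and only if the largest share of onsets in any $s$ consecutive periods tends to zero. For evenly spread onsets we find the minimax rate, including its logarithmic factor, and show that no diagnostic can certify more. A sequential ridge regression nearly attains this rate without knowing the rank.

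## 1. Introduction

Counterfactual, or imputation, estimators are now a standard way to analyze time-series cross-sectional (TSCS) data. Liu, Wang and Xu (2024, henceforth LWX) place three of them in one framework: the fixed effects (FEct), interactive fixed effects (IFEct) and matrix completion (MC) estimators. They pair these with placebo and equivalence tests and advise researchers to move to richer models until the tests are passed. This advice leaves two gaps.

First, nothing links the test to the estimate. A flat pretrend concerns periods before treatment, while bias arises afterward (Roth 2022). Rambachan and Roth (2023) therefore *assume* a link, such as that later violations are at most a multiple of earlier ones.

Second, low rank alone does not permit extrapolation, because a factor may appear only after a cohort is treated and load only on that cohort. Existing guarantees exclude this by assumption. Typically, the early periods must already span the factors, the controls must span the loadings, and the factors must stand out from the noise.

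In this paper, we close both gaps for dynamic treatment effects. The idea is that one cohort's posttreatment period is a pretreatment period for later cohorts. A confounder that biases many cohorts in turn, while leaving no earlier trace, must form a large triangular matrix with nonzero diagonal. Such a matrix has high rank. Most of our work goes into making this observation survive noise, with undetectable factors and at no loss in the rate.

Our first contribution is a placebo test with a finite-sample guarantee. It bounds the error of the causal estimate itself, simultaneously for all fitted models, so it remains valid after any specification search. It examines residuals by cohort and period. The event-time averages used by LWX can be deceived by a single factor.

Our second contribution is to determine what can be learned without span, strength or overlap conditions. Suppose $N$ units adopt evenly over $G$ consecutive dates, the mean untreated outcomes have rank $r\le\log G$ and size at most $B$, and the errors have scale $\sigma\le B$. The minimax error for the effect at horizon $s$ is then of order

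$$\min\left\{B,\ r\left(\sigma\sqrt{\frac{\log G}{N}}+\frac{Bs}{G}\right)\right\}.$$

With many dates, short-run effects are thus estimable at nearly the rate of an experiment, however units select their dates on the basis of the factors.

Our results relate to a large literature on factor models for staggered adoption. Versions of the span or strength conditions above appear in Xu (2017), Bai and Ng (2021), Ben-Michael, Feller and Rothstein (2022), Callaway and Tsyawo (2023), Choi and Yuan (2023), and Yan and Wainwright (2024). Athey et al. (2021) instead assume random adoption. The estimator closest to ours is that of Arkhangelsky and Samkov (2024), who also apply regularized regressions sequentially to cohort averages. They assume that early factors and late adopters' loadings span the factor space. Chen (2023) uses online learning to obtain guarantees for synthetic control that average over hypothetical treatment dates. We borrow the idea of averaging over dates, but ours are the realized dates and may be chosen adversarially.

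We also build on bias-aware inference. Armstrong, Weidner and Zeleneev (2022) bound weak-factor bias in a complete panel using the rank and the largest singular value of the residuals, and Zhu (2019) studies the limits of inference with weak factors. Alexopoulos (2026) carries the former approach to imputation, but has to assume the bound on the counterfactual error. For dynamic effects, we derive such a bound. Our main tool is the log-determinant potential argument (Lai and Wei 1982; Abbasi-Yadkori, Pál and Szepesvári 2011). Its use for counting exceptional steps and its combination with discounting come from the bandit literature (Lattimore and Szepesvári 2020; Russac, Vernade and Cappé 2019).

The approach has limitations. It needs upper bounds on $B$ and $\sigma$ and, for the test, on $r$. We omit covariates and, like LWX, exclude anticipation and feedback from the idiosyncratic errors. Our constants are not optimized, and the intervals will be very conservative with few cohorts. Finally, effects at horizons comparable to the length of the rollout cannot be certified.

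## 2. Counterfactual Estimators

We first describe the framework, then characterize what can be estimated, and then give an explicit estimator.

### 2.1. A Simple Framework

**Setup.** Units $i$ are observed in periods $t=1,\dots,T$. Adoption is staggered until Section 3.3. Let $Y_{it}(0)$ be the never-treated outcome and write $Y_{it}=Y_{it}(0)+\delta_{it}$. The effects $\delta_{it}$ are zero before onset and otherwise unrestricted.

**Assumption 1** (*Bounded mean*) $Y_{it}(0)=L_{it}+\varepsilon_{it}$ with $|L_{it}|\le B$.

**Assumption 2** (*Strict exogeneity*) Given $L$ and the treatment pattern, the series $\varepsilon_i=(\varepsilon_{i1},\dots,\varepsilon_{iT})'$ are independent across units, and $\mathbb E\exp(v'\varepsilon_i)\le\exp(\sigma^2\|v\|^2/2)$ for all $v$.

**Assumption 3** (*Low rank*) $\operatorname{rank}(L)\le r$, where $r\ge1$.

Unit and period effects count toward $r$. The errors may be heteroskedastic and serially correlated. For Gaussian errors, Assumption 2 says that each unit's covariance matrix has norm at most $\sigma^2$. We condition on $L$ and the treatment pattern, so they may be related in any way.

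**Estimands.** Fix a horizon $s\ge1$, with $s=1$ the first treated period. Consider the $N$ units observed at that horizon. They form cohorts with onset dates $t_1<\dots<t_G$ and shares $p_1,\dots,p_G$. The target period of cohort $g$ is $\tau_g=t_g+s-1$, and

$$ATT_s=\frac1N\sum_{g}\sum_{i\in g}\delta_{i\tau_g}.$$

Other units, such as never-treated ones, may be present but are not needed. We summarize the design by

$$\pi_s=\max_t\sum_{g:\,t\le t_g<t+s}p_g,\qquad \nu=\sigma\sqrt{\frac{G\max_gp_g}{N}},\qquad \ell=\max\{4,\log G\}.$$

Thus $\pi_s$ is the largest share of onsets in $s$ consecutive periods. We always have $\pi_s\ge1/G$ and $\sigma/\sqrt N\le\nu\le\sigma\sqrt{\pi_s}$. An *even rollout* has consecutive dates, equal cohorts and $s\le G$. There $\pi_s=s/G$ and $\nu=\sigma/\sqrt N$.

**The cohort matrix.** For a unit-by-period array $A$, let $\bar A_{gt}$ be its average over cohort $g$. Define the $G\times G$ matrix

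$$[A]_{gh}=\sqrt{p_gp_h}\,\bar A_{g\tau_h}.$$

Then $\operatorname{rank}[A]\le\operatorname{rank}A$ and $\|[A]\|_F\le\max|A_{it}|$. Also $ATT_s=\operatorname{tr}[\delta]$, and a counterfactual estimator with fitted values $\hat L$ reports $\widehat{ATT}_s=\operatorname{tr}[Y-\hat L]$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The letters $c,C$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha\in(0,1)$.

### 2.2. What Can Be Estimated

**Theorem 1** (*Consistency and the minimax rate*) Let the model range over all means, error distributions and effects satisfying Assumptions 1–3.

(a) Fix $r$, $B>0$ and $\sigma>0$. Along any sequence of designs, a uniformly consistent estimator of $ATT_s$ exists if and only if $\pi_s\to0$.

(b) Consider an even rollout with $\sigma\le B$, $r\le\log G$, and $G$ larger than an absolute constant. Put
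$$\psi=\min\left\{B,\ r\left(\sigma\sqrt{\log G/N}+Bs/G\right)\right\}.$$

- Some estimator has error at most $C_\alpha\psi$ with probability at least $1-\alpha$ in every model.
- Every estimator has error at least $c\psi$ with probability at least $1/3$ in some model.
- Every uniformly valid 95% confidence interval has length at least $c\psi$ with probability at least $0.8$, even when the observed outcomes are i.i.d. $N(0,\sigma^2)$.

All proofs are in the Supplementary Information (SI).

**Remark 1: The two terms.** The term $rBs/G$ is a failure of identification: each factor can bias $s$ adjacent cohorts without touching an untreated observation. The other term is the price of undetectable factors. Neither is reduced by adding never-treated units or early periods. In particular, intervals whose length is of order $N^{-1/2}$ on white noise cannot be uniformly valid. The lower bound on this second term uses mildly serially correlated errors, and we do not claim it for i.i.d. errors.

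**Remark 2: Boundedness is needed.** For small $\eta>0$, the rank-one array with entries $\eta^{\,t_g-t}$ equals one at every onset and is at most $\eta$ beforehand. Assumption 1 excludes it because it explodes afterward.

### 2.3. A Sequential Ridge Estimator

The estimator behind Theorem 1 solves a nonconvex problem. The following one has a closed form and does not use $r$. Let $\rho=2C_0\nu/\sqrt\ell+B\pi_s$, where $C_0$ is the absolute constant in Lemma 2 of the SI.

**Step 1.** Put cohorts with the same value of $\lfloor t_g/s\rfloor$ in one *group*. Split the groups into two *classes* by the parity of this value. Within each class, number the groups $1,\dots,K$ chronologically.

**Step 2.** Within each class, form $M_{gh}=e^{-\ell|g-h|/G}[Y]_{gh}$. Regress the columns of group $k$ on the columns of earlier groups, using the rows of later groups:
$$\hat\beta_k=\left(M_{>k,<k}'M_{>k,<k}+4\rho^2I\right)^{-1}M_{>k,<k}'M_{>k,k}.$$

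**Step 3.** Let $\hat\theta_k$ be $\operatorname{tr}(M_{k,<k}\hat\beta_k)$ truncated to $[-3\rho,3\rho]$. It is zero for the first and last groups.

**Step 4.** Report $\widehat{ATT}{}^{R}_s=\operatorname{tr}[Y]-\sum\hat\theta_k$, summing over both classes.

Steps 2 and 3 use only pretreatment observations.

**Theorem 2** (*Error of sequential ridge*) Suppose Assumptions 1 and 2 hold. Let $d_1\ge d_2\ge\cdots$ be the singular values of $[L]$, and let $q$ be the number that exceed $\rho$. Then

$$\mathbb E\left|\widehat{ATT}{}^R_s-ATT_s\right|\le C\Big\{(q+1)\ell\rho+\sum_{j>q}d_j\Big\}.$$

If Assumption 3 also holds, this is at most $Cr(\nu\sqrt\ell+B\pi_s\ell)$.

In an even rollout, the first term matches Theorem 1 and the second loses one logarithm.

**Remark 3: Unknown functional form.** Theorem 2 does not require low rank. With $B$ and $\sigma$ fixed, if $d_j=O(j^{-a})$ for some $a>1$, the error is $O(\ell\rho^{1-1/a})$.

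For example, let $L_{it}=\phi_i(F_t)$, where $F_t\in[0,1]$ is any sequence and the $\phi_i$ are unknown, uniformly Lipschitz functions. Rounding $F_t$ to $k$ values gives a rank-$k$ approximation with entrywise error $O(1/k)$. Hence $kd_{2k}^2=O(k^{-2})$ and $a=3/2$.

The condition $a>1$ cannot be relaxed to $a=1$. In an even rollout with $s=1$, an array equal to $\pm B$ at onset and zero elsewhere has $d_j=B/G\le B/j$, and it is indistinguishable from a treatment effect.

## 3. Diagnostics

We now ask what untreated observations reveal about the error of a given estimator. We first show that averaged placebo effects are insufficient and then give a test that is sufficient.

### 3.1. The Limits of Averaged Placebo Tests

The placebo and pretrend tests of LWX average prediction errors by time relative to onset.

**Proposition 1** (*One factor can deceive the averaged tests*) Take an even rollout with one unit per cohort, no treatment effect and i.i.d. $N(0,\sigma^2)$ errors. There is a random rank-one $L$ with entries $\pm B$ for which the following holds, with moments taken over $L$ and the errors. All FEct placebo and pretrend estimates have the same means and covariances as in a correct two-way fixed effects model with i.i.d. errors of variance $B^2+\sigma^2$. The FEct estimate of $ATT_s$ has mean $B$ and no larger variance than in that model.

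Whenever these variances vanish, the placebo estimates tend to zero while the spurious effect tends to $B$.

### 3.2. A Placebo Test That Bounds the Error

For each date $t$, the cohorts with $t_g\ge t$ and the periods $\tau_h<t$ form a rectangle of pretreatment observations. Define

$$P_\kappa(A)=\max_t\Big\|\big(e^{-\kappa(g-h)/G}[A]_{gh}\big)_{t_g\ge t,\ \tau_h<t}\Big\|,\qquad S(A)=\sqrt\ell\,P_0(A)+\ell\,P_\ell(A).$$

Empty rectangles have norm zero. The statistic $P_0$ is the largest singular value of any such rectangle, a quantity familiar from Arveson's (1975) distance formula. The statistic $P_\ell$ discounts periods far before onset. Both are seminorms that use only pretreatment entries.

For an imputation error $\Delta=L-\hat L$, write $\operatorname{Err}(\Delta)=\sum_gp_g|\bar\Delta_{g\tau_g}|$. This is the average absolute posttreatment error across cohorts.

**Theorem 3** (*Pretreatment errors bound posttreatment errors*) Let $\Delta$ be any array with rank at most $q\ge1$ and $|\Delta_{it}|\le b$. Put $\bar q=q(1+\log q/\log\ell)$. In every design:

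(a) if $P_0(\Delta)=0$, then $\operatorname{Err}(\Delta)\le qb\pi_s$;

(b) $\operatorname{Err}(\Delta)\le9q\log(1+\pi_s^{-2})\max\{P_0(\Delta),\,b\pi_s\}$;

(c) $\operatorname{Err}(\Delta)\le C\bar q\,\{S(\Delta)+b\pi_s\}$.

These are relative-magnitude restrictions in the spirit of Rambachan and Roth (2023), obtained as consequences of low rank. Since they are deterministic, they apply to any fitted model.

**Proposition 2** (*A certified interval*) Under Assumptions 1–3, with probability at least $1-\alpha$, the following bounds hold simultaneously for all arrays $\hat L$, with $q=r+\operatorname{rank}\hat L$ and $b=B+\max|\hat L_{it}|$:

$$|\widehat{ATT}_s-ATT_s|\le C_\alpha\,\bar q\,\{S(Y-\hat L)+\nu\sqrt\ell+b\pi_s\},\tag{1}$$

$$|\widehat{ATT}_s-ATT_s|\le C_\alpha\,q\log(1+\pi_s^{-2})\{P_0(Y-\hat L)+\nu+b\pi_s\}.\tag{2}$$

The resulting equivalence test passes a model when either right-hand side is below a tolerance $\theta$. The probability of ever passing a model whose estimate is wrong by more than $\theta$ is at most $\alpha$. The fit may come from FEct, IFEct or MC, and the fitting algorithm need not have converged. No observations are held out, because the bound already charges for the rank of the fit.

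A correct model can pass. If a family of fits contains $L$, its best member has $S(Y-\hat L)\le S(\varepsilon)=O_p(\nu\sqrt\ell)$. For fits of rank at most $r$ and size at most $B$, the radius (1) then has the order in Theorem 1(b) whenever $\psi<B$. By that theorem, no other diagnostic can certify a smaller order.

### 3.3. Two Extensions

**Treatment reversal.** Following the episode approach of Imai, Kim and Wang (2023) and Wang and Xu (2026), cut calendar time into windows. In a window starting at $t_0$, take the units that are untreated from $t_0$ until an onset in that window and then stay treated for $s$ periods. Redefine $Y_{it}(0)$ as the outcome under the unit's actual history before $t_0$ and no treatment afterward.

This is the setup of Section 2, so all our upper bounds apply window by window. Every such onset preceded by a full window length of untreated periods is covered. The assumptions need hold only from $t_0$ through the window's last target period, so loadings may change between windows.

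**Carryover of unlimited duration.** Suppose earlier treatments shift the mean outcome by $c_t'x_{it}$, where $x_{it}\in\mathbb R^k$ is an unobserved state unrelated to the errors. Treatment may move the state arbitrarily. In untreated periods it follows $x_{i,t+1}=\Pi_tx_{it}$, with $c_t$ and $\Pi_t$ unknown.

In a window, the carryover in the redefined $Y_{it}(0)$ is $c_t'\Pi_{t-1}\cdots\Pi_{t_0}x_{it_0}$, which has rank at most $k$. Our upper bounds therefore hold with $r+k$ in place of $r$, provided $B$ bounds the combined mean. Permanent carryover and geometric decay at a common rate both have $k=1$. No periods after exit need to be discarded.

## 4. Conclusion

Under bounded low-rank confounding, dispersed treatment timing can replace the usual extrapolation assumptions for dynamic effects. It also turns a placebo test into a bound on the estimation error. Table 1 compares this guarantee with existing ones.

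**Table 1. Comparison of guarantees**

| Approach | What justifies extrapolation | Horizons |
|---|---|---|
| FEct | Parallel trends | All |
| IFEct, spectral and synthetic control methods | Span and strength conditions | All covered by those conditions |
| MC (Athey et al. 2021) | Random adoption | All |
| This paper | Bounded means and dispersed onsets | Exactly those with $\pi_s\to0$ |

The results suggest the following additions to the checklist of LWX:

- Compute $\pi_s$ before looking at outcomes. Where $r\pi_s$ is not small, conclusions may rest on assumptions that no placebo test can check.
- Inspect pretreatment residuals by cohort and period as well as by event time.
- Report the certified radius for a range of values of $r$ and $B$.
- If the rank is in doubt, compare the estimate with sequential ridge.

## Supplementary Information: Proofs

### A.1. Preliminaries

We use the groups and classes of Step 1. Each group has share at most $\pi_s$. If cohort $h$ lies in an earlier group than cohort $g$ of the same class, then $t_g-t_h>s$, so $\tau_h<t_g$. Within a class, the rows of groups $\ge k$ and the columns of groups $<k$ therefore lie inside one of the rectangles defining $P_\kappa$.

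Let $X$ be a square matrix whose rows and columns are partitioned into the same groups $1,\dots,K$. Suppose $\operatorname{rank}X\le q$ and $\|X\|\le H$, where $H\ge1$. The singular value decomposition gives $X=UV'$ with $q$ columns and $U'U=V'V\preceq HI$. Let $U_k,V_k$ be the rows in group $k$, and define

$$\Phi_k=H^{-1}I+\sum_{j\le k}V_j'V_j,\qquad \Lambda_k=H^{-1}I+\sum_{j\ge k}U_j'U_j,\qquad \gamma=q\log(1+H^2).$$

The first two parts of the next lemma are the standard potential argument.

**Lemma 1.**

(i) $\sum_k\|V_k\Phi_k^{-1/2}\|_F^2\le\gamma$.

(ii) For $x>1$, $\Phi_k\preceq x\Phi_{k-1}$ for all but at most $\gamma/\log x$ values of $k$.

(iii) If $C_k\succeq0$ and $\sum_{j\le k}C_j\preceq2\sum_{j\le k}V_j'V_j$ for every $k$, then $\sum_k\operatorname{tr}(\Phi_k^{-1}C_k)\le2\gamma$.

The same statements hold for $U_k,\Lambda_k$ with the order of the groups reversed.

*Proof.* Let $x_{k1},\dots,x_{kq}\ge1$ be the eigenvalues of $\Phi_{k-1}^{-1}\Phi_k$. Then $\sum_{k,j}\log x_{kj}=\log(\det\Phi_K/\det\Phi_0)\le\gamma$, which gives (ii). The $k$th term in (i) is $\sum_j(1-1/x_{kj})\le\sum_j\log x_{kj}$.

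For (iii), write $\Phi_k^{-1}=\sum_{j\ge k}\Sigma_j$, with $\Sigma_K=\Phi_K^{-1}$ and $\Sigma_j=\Phi_j^{-1}-\Phi_{j+1}^{-1}\succeq0$ for $j<K$. Exchanging sums and using the hypothesis gives $\sum_k\operatorname{tr}(\Phi_k^{-1}C_k)\le2\sum_k\operatorname{tr}(\Phi_k^{-1}V_k'V_k)$. Now apply (i). ∎

Let $\Omega_{gh}=e^{-\ell|g-h|/G}$, and let $\circ$ denote the entrywise product.

**Lemma 2.** There is an absolute constant $C_0\ge1$ such that, under Assumption 2 and for every $u>0$, each of the following holds with probability at least $1-e^{-u}$:

$$\|[\varepsilon]\|\le C_0\nu\big(1+\sqrt{u/G}\big),\qquad \|\Omega\circ[\varepsilon]\|\le C_0\nu\big(\ell^{-1/2}+\sqrt{u/G}\big).$$

*Proof.* The rows of $[\varepsilon]$ are independent sub-Gaussian vectors with variance parameter $\sigma^2\max_gp_g/N=\nu^2/G$. This remains true after multiplying the entries by constants in $[0,1]$.

Let $E$ be a submatrix of such a product with at most $w$ rows and columns. For unit vectors $x,y$, the variable $x'Ey$ is sub-Gaussian with parameter $\nu^2/G$. The norm $\|E\|$ is at most twice the maximum of $x'Ey$ over two $1/4$-nets, each of size at most $9^w$. A union bound gives $\|E\|\le C\nu\sqrt{(w+u)/G}$ with probability at least $1-e^{-u}$. Taking $w=G$ proves the first claim.

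For the second, cut the indices into at most $\lceil\ell\rceil$ intervals of length $w=\lceil G/\ell\rceil$, the last possibly shorter. On block $(j,k)$, the entries of $\Omega$ are at most $e^{1-|j-k|}$. A union bound over blocks, followed by summation over block diagonals, gives the bound $C\nu\sqrt{(w+\log\ell+u)/G}$. Finally, $w+\log\ell\le CG/\ell$. ∎

### A.2. The Placebo Tests

**Lemma 3.** Let $\operatorname{rank}X\le q$ and $\|X\|\le H\rho$, where $H\ge1$ and $\rho>0$ is arbitrary. Suppose $\|X_{\ge k,<k}\|\le\rho$ for all $k$. For every $x>1$, after removing at most $\gamma/\log x$ groups, the remaining diagonal entries satisfy $\sum|X_{gg}|\le2\sqrt x\,\rho\gamma$.

*Proof.* Rescale so that $\rho=1$. The norm of $\Lambda_k^{1/2}\Phi_{k-1}^{1/2}$ equals that of

$$\begin{pmatrix}U_{\ge k}\\H^{-1/2}I\end{pmatrix}\begin{pmatrix}V_{<k}\\H^{-1/2}I\end{pmatrix}'.$$

Each of the four blocks of this product has norm at most one, so its norm is at most two. Remove the exceptional groups of Lemma 1(ii). For any other group,

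$$\|U_kV_k'\|_*\le2\|U_k\Lambda_k^{-1/2}\|_F\|V_k\Phi_{k-1}^{-1/2}\|_F\le2\sqrt x\,\|U_k\Lambda_k^{-1/2}\|_F\|V_k\Phi_k^{-1/2}\|_F.$$

The nuclear norm bounds the sum of the absolute diagonal entries. Sum over $k$ using the Cauchy–Schwarz inequality and Lemma 1(i). ∎

**Proof of Theorem 3.** We may assume $b>0$. Note that $\operatorname{Err}(\Delta)=\sum_g|[\Delta]_{gg}|$.

(a) Among cohorts with $[\Delta]_{gg}\ne0$, choose the earliest, then the earliest whose onset is at least $s$ periods later, and so on. Since $P_0(\Delta)=0$, the chosen cohorts index a triangular submatrix with nonzero diagonal. There are therefore at most $q$ of them. Every cohort with a nonzero diagonal entry has its onset in one of the $s$-period intervals beginning at a chosen date. Their total share is at most $q\pi_s$.

(b) Apply Lemma 3 to the restriction of $[\Delta]$ to one class, with $\rho=\max\{P_0(\Delta),b\pi_s\}$, $H=1/\pi_s$ and $x=e$. Each removed group contributes at most $b\pi_s\le\rho$. The two classes together contribute at most $2(2\sqrt e+1)\rho\gamma\le9\rho\gamma$.

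(c) We apply Lemma 3 twice in each class.

First take $X_{gh}=e^{-\ell(g-h)/G}[\Delta]_{gh}$. This is a diagonal similarity transformation, so it preserves the rank and the diagonal, and $\|X\|\le e^\ell b$. Use

$$\rho_1=P_\ell(\Delta)+b\pi_s/\ell,\qquad H=\ell e^{2\ell},\qquad x=e.$$

These choices are admissible because $\pi_s\ge e^{-\ell}$. Since $\ell\ge4$, we have $\gamma\le5q\ell$. Outside at most $5q\ell$ groups, the contribution is therefore at most $17q\{\ell P_\ell(\Delta)+b\pi_s\}$.

Next let $X$ be the undiscounted restriction of $[\Delta]$ to the removed groups. Their total share is at most $5q\ell\pi_s$, so $\|X\|\le\|X\|_F\le5q\ell b\pi_s$. Use

$$\rho_2=P_0(\Delta)+b\pi_s/\sqrt\ell,\qquad H=5q\ell^{3/2},\qquad x=\sqrt\ell.$$

Now $\gamma\le C\bar q\log\ell$. At most $C\bar q$ groups are removed this time, and each contributes at most $b\pi_s$. The others contribute at most

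$$C\bar q\,\ell^{1/4}(\log\ell)\rho_2\le C\bar q\sqrt\ell\,\rho_2=C\bar q\{\sqrt\ell P_0(\Delta)+b\pi_s\}.$$

Adding the contributions proves (c). ∎

**Proof of Proposition 2.** The variable $\operatorname{tr}[\varepsilon]$ averages one error from each of $N$ independent units. Together with Lemma 2, this shows that with probability at least $1-\alpha$,

$$|\operatorname{tr}[\varepsilon]|\le C_\alpha\nu,\qquad P_0(\varepsilon)\le C_\alpha\nu,\qquad S(\varepsilon)\le C_\alpha\nu\sqrt\ell.\tag{A1}$$

This event does not involve $\hat L$. For $\Delta=L-\hat L$ we have $\widehat{ATT}_s-ATT_s=\operatorname{tr}[\Delta]+\operatorname{tr}[\varepsilon]$. Before onset, $\Delta=(Y-\hat L)-\varepsilon$. Thus $S(\Delta)\le S(Y-\hat L)+S(\varepsilon)$, and likewise for $P_0$. Apply Theorem 3(b) and (c). ∎

**Proof of Proposition 1.** Let $u_1,\dots,u_T$ be independent random signs, and set $L_{it}=Bu_{\tau_g}u_t$ for the unit in cohort $g$. For any other unit, replace $u_{\tau_g}$ by a new independent sign.

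Before onset, $t<\tau_g$, so distinct untreated cells involve distinct unordered pairs of signs. The untreated outcomes thus have mean zero and covariance $(B^2+\sigma^2)I$. All FEct imputations and placebo estimates are linear in these outcomes, and the residuals are unaffected by additive fixed effects. This proves the claim about placebo estimates. In every target cell $L_{it}=B$, and the error there is independent of the untreated outcomes. This proves the claim about $ATT_s$. ∎

### A.3. Consistency and the Minimax Rate

**Proof of Theorem 1.**

*Upper bounds.* Let $\hat L$ minimize $P_0(Y-\hat L)$ over the compact set of arrays with rank at most $r$ and entries in $[-B,B]$. Since $L$ is feasible, $P_0(Y-\hat L)\le P_0(\varepsilon)$. On the event (A1), inequality (2) bounds the error by

$$C_\alpha r\log(1+\pi_s^{-2})\,(\sigma\sqrt{\pi_s}+B\pi_s).$$

This proves sufficiency in (a). For (b), minimize $S(Y-\hat L)$ instead. Since $q\le2r\le2\ell$, we have $\bar q\le5r$. So (1) gives the bound $C_\alpha r(\nu\sqrt\ell+B\pi_s)$. The error is also at most $2B+C_\alpha\sigma$, hence at most $C_\alpha\psi$.

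*Reduction for the lower bounds.* For each $\omega\in\{-1,1\}$, we construct a distribution over models with two properties:

1. The observed panel is marginally i.i.d. $N(0,\sigma^2)$.
2. With probability at least $0.99$, the model satisfies Assumptions 1–3 and $-\omega\,ATT_s\ge\psi_0$.

Under white noise, any estimator is nonnegative with probability at least $1/2$ or nonpositive with probability at least $1/2$. For one value of $\omega$, some admissible model therefore gives error at least $\psi_0$ with probability at least $0.49$.

Similarly, under white noise a valid 95% interval meets each of $[\psi_0,\infty)$ and $(-\infty,-\psi_0]$ with probability at least $0.94$. It has length at least $2\psi_0$ with probability at least $0.88$.

In both constructions below, $\delta_{it}=-L_{it}$ from onset onward.

*The identification term.* Take a set $I$ of cohorts whose onsets lie in $s$ consecutive periods. The units in these cohorts and the periods $\{\tau_h:h\in I\}$ form a rectangle of treated observations. Set $L=\omega B$ there and zero elsewhere, with i.i.d. $N(0,\sigma^2)$ errors. Choosing $I$ to have maximal share gives $\psi_0=B\pi_s$, which proves necessity in (a).

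In an even rollout, at most $r$ disjoint rectangles of this kind cover $\min\{rs,G\}$ cohorts. This gives $\psi_0=B\min\{1,rs/G\}$. If $N>G^3$, then $\sigma\sqrt{\ell/N}\le B/G$ and (b) follows. We may therefore assume $N\le G^3$ and, as $G$ is large, $\ell=\log G$.

*The weak-factor term.* Put $m=N/G$, $w=4G/\ell$ and $a=\sigma/(2\sqrt w)$. Draw independent $z_i\sim N(0,I_r)$ for the $N$ units. Let $v_g\in\{\pm1\}^r$ be the vector of signs of the cohort mean $\bar z_g$. Let $W_g$ have rows $e^{-(g-h)/w}v_h'$ for $h\le g-s$, and set $\chi_g=\mathbf 1\{\|W_g\|^2\le w\}$. Define $L_{it}=\lambda_i'f_t$ by

$$\lambda_i=a\chi_ge^{-g/w}z_i\quad(i\in g),\qquad f_{\tau_h}=\omega e^{h/w}v_h,$$

with all other loadings and factors zero.

Given these draws, the errors are independent across units and centered Gaussian. For $i\in g$, their covariance on the periods $\{\tau_h:h\le g-s\}$ is $\sigma^2I-a^2\chi_gW_gW_g'$. All other errors are independent $N(0,\sigma^2)$. Every covariance has eigenvalues in $[3\sigma^2/4,\sigma^2]$, so Assumptions 2 and 3 hold.

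To check property 1, condition on the draws and errors of all cohorts before $g$. This fixes $W_g$ and $\chi_g$. On the periods just listed, the outcomes of unit $i\in g$ equal $\omega a\chi_gW_gz_i$ plus its errors. They are centered Gaussian with covariance exactly $\sigma^2I$, independently across the cohort. Its other observed outcomes are pure errors. Each cohort's data are thus white noise conditionally on all earlier cohorts, and property 1 follows by induction.

For property 2, we show that three events have probability tending to one as $G\to\infty$, uniformly in the other parameters.

First, all $\chi_g$ equal one. The diagonal entries of $W_g'W_g$ are at most $\sum_{d\ge1}e^{-2d/w}\le w/2$. Each off-diagonal entry is a sum of independent signs whose squared coefficients total at most $w/4$. By Hoeffding's inequality, it exceeds $w/(2r)$ in absolute value with probability at most $2e^{-w/(2r^2)}$. A union bound over at most $Gr^2$ entries and Gershgorin's theorem give $\|W_g\|^2\le w$ for all $g$.

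Second, all coordinates of all $z_i$ are at most $3\sqrt\ell$ in absolute value, because $2Nr\,G^{-9/2}\to0$. Then

$$|L_{it}|\le3ar\sqrt\ell\,e^{G/w}=\tfrac34\sigma r\ell\,G^{-1/4}\le B$$

for large $G$, so Assumption 1 holds.

Third, $G^{-1}\sum_g\|\bar z_g\|_1\ge r/(2\sqrt m)$. This is the law of large numbers for $Gr$ absolute standard normal variables, whose mean exceeds $1/2$.

On these three events,

$$-\omega\,ATT_s=\frac aG\sum_g\|\bar z_g\|_1\ge\frac{ar}{2\sqrt m}=\frac{\sigma r}{8}\sqrt{\frac\ell N}.$$

The larger of our two values of $\psi_0$ is at least $c\psi$. ∎

### A.4. The Sequential Ridge Estimator

We use the notation of Section A.1. Let $J_k$ consist of the columns of the identity matrix in group $k$, and let $Q_k$ be the coordinate projection onto groups after $k$. For a square matrix $M$, let $A_k(M)$ minimize

$$\|A\|_F^2+\|Q_kMA\|_F^2$$

over matrices $A$ such that $A-J_k$ is supported on rows in groups before $k$.

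Call $k$ *regular* if $\Phi_k\preceq e\Phi_{k-1}$ and $\Lambda_k\preceq e\Lambda_{k+1}$. Regularity is determined by $X$ and $H$. By Lemma 1, at most $2\gamma$ groups are irregular.

**Lemma 4.** Let $M=X+Z$ and $A_k=A_k(M)$.

(i) If $k$ is regular and $\|Q_kZ\|\le1$, then $\|A_k\|\le7$.

(ii) If $\|Z\|\le1$, then $\sum A_kA_k'\preceq49I$ and $\sum|\operatorname{tr}(J_k'XA_k)|\le C\gamma$, with both sums over regular $k$.

*Proof.* **Step 1: Orthogonality.** Let $\Xi_k$ stack $A_k$ above $Q_kMA_k$. The normal equations say that $A_k+M'Q_kMA_k$ vanishes in the rows of groups before $k$. For $j<k$, the matrix $A_j$ is supported on those rows and $Q_jQ_k=Q_k$. Hence $\Xi_j'\Xi_k=0$. It follows that

$$\sum_{k\in\mathcal K}\Xi_k\Xi_k'\preceq\Big(\max_{k\in\mathcal K}\|\Xi_k\|^2\Big)I\quad\text{for every set }\mathcal K\text{ of groups}.\tag{A2}$$

By linearity of the normal equations, $A_kv$ solves the same minimization with $J_kv$ in place of $J_k$, for every vector $v$.

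**Step 2: Removing the factors.** Fix a regular $k$ and any matrix $A$. Put

$$y=\|\Phi_k^{-1/2}V'A\|_F,\qquad W=\Phi_{k-1}^{-1}V'A,\qquad \Gamma=V_{<k}W,\qquad A^*=A-\Gamma,$$

where $\Gamma$ is padded with zero rows. Then $V'A^*=W/H$, and

$$\|\Gamma\|_F^2+H^{-1}\|W\|_F^2=\|\Phi_{k-1}^{-1/2}V'A\|_F^2\le ey^2.$$

Since $U'U\preceq\Lambda_1\preceq2HI$, we obtain

$$\|\Gamma\|_F\le2y,\qquad \|XA^*\|_F\le\|\Lambda_1^{1/2}V'A^*\|_F\le3y.\tag{A3}$$

Take $A=J_kv$ for a unit vector $v$. Then $y\le1$, so $\|A^*\|\le3$. If $\|Q_kZ\|\le1$, then also $\|Q_kMA^*\|\le6$. Since $A^*$ is feasible, $\|\Xi_kv\|^2\le45$. This proves (i). Together with (A2), it proves the first part of (ii).

**Step 3: The regression without factors.** Assume $\|Z\|\le1$. Let $A_k^0=A_k(Z)$ and $\Psi_k=Q_kZA_k^0$. Comparison with the feasible point $J_k$ shows that their stack has squared norm at most two. By (A2) applied to $Z$, and by the supports of these matrices,

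$$\sum_{j\le k}A_j^0A_j^{0\prime}\preceq2(I-Q_k),\qquad \sum_{j\ge k}\Psi_j\Psi_j'\preceq2Q_k.$$

Define $y_k=\|\Phi_k^{-1/2}V'A_k^0\|_F$ and $\tilde y_k=\|\Lambda_{k+1}^{-1/2}U'\Psi_k\|_F$. Apply Lemma 1(iii) to $V'A_k^0A_k^{0\prime}V$. Apply it also, in reverse order, to $U'\Psi_k\Psi_k'U$ paired with $U_{k+1}$, noting that $\Psi_K=0$. This gives

$$\sum_ky_k^2\le2\gamma,\qquad\sum_k\tilde y_k^2\le2\gamma.\tag{A4}$$

**Step 4: Comparing the two regressions.** For regular $k$, apply Step 2 to $A=A_k^0$ and put $\Theta=A_k-A^*$. This matrix is supported on groups before $k$. Write $\eta^2=\|\Theta\|_F^2+\|Q_kM\Theta\|_F^2$. The two sets of normal equations give

$$\langle\Theta,A_k\rangle+\langle Q_kM\Theta,Q_kMA_k\rangle=0,\qquad \langle\Theta,A_k^0\rangle+\langle Q_kZ\Theta,\Psi_k\rangle=0.$$

Substitute $A_k=\Theta+A_k^0-\Gamma$ and $Q_kMA^*=\Psi_k-Q_kZ\Gamma+Q_kXA^*$ in the first equation, and subtract the second. The result is

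$$\eta^2=-\langle V'\Theta,U'\Psi_k\rangle+\langle\Theta,\Gamma\rangle+\langle Q_kM\Theta,\,Z\Gamma-XA^*\rangle.$$

Moreover,

$$\|\Lambda_{k+1}^{1/2}V'\Theta\|_F^2=H^{-1}\|V'\Theta\|_F^2+\|Q_kX\Theta\|_F^2\le\|\Theta\|_F^2+(\|Q_kM\Theta\|_F+\|\Theta\|_F)^2\le3\eta^2.$$

These two displays and (A3) give $\eta\le2\tilde y_k+7y_k$. Since $A_k=\Theta+A^*$ and $\Lambda_{k+1}\preceq\Lambda_1$, it follows that $\|\Lambda_{k+1}^{1/2}V'A_k\|_F\le C(y_k+\tilde y_k)$. By regularity,

$$|\operatorname{tr}(J_k'XA_k)|=|\operatorname{tr}(U_kV'A_k)|\le C\|U_k\Lambda_k^{-1/2}\|_F\,(y_k+\tilde y_k).$$

Sum using the Cauchy–Schwarz inequality, Lemma 1(i) and (A4). ∎

**Proof of Theorem 2.** Write $[L]=L_1+L_2$, where $L_1$ retains the $q$ singular values above $\rho$. Define

$$X_{gh}=e^{-\ell(g-h)/G}(L_1)_{gh},\qquad R=\Omega\circ L_2,\qquad E=\Omega\circ[\varepsilon],$$

and restrict these matrices to one class.

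We have $\Omega_{gh}=\mathbb E\,e^{\mathrm i\xi(g-h)}$ for a Cauchy variable $\xi$ of scale $\ell/G$. Entrywise multiplication by $\Omega$ is therefore an average of unitary conjugations. Hence $\|R\|\le\rho$ and $\|R\|_*\le\sum_{j>q}d_j$. Also $\|X\|\le e^\ell B\le e^{2\ell}\rho$.

Use Lemma 4 with $X/(2\rho)$, $Z=(R+E)/(2\rho)$, $H=e^{2\ell}$ and rank bound $q+1$. Then $\gamma\le5(q+1)\ell$. Every entry used in Steps 2 and 3 of the estimator equals the corresponding entry of $X+R+E$. Thus $A_k=J_k-\hat\beta_k$, with $\hat\beta_k$ padded by zeros.

Let $\theta_k=\sum_{g\in\text{group }k}[L]_{gg}$, so that $|\theta_k|\le B\pi_s\le\rho$. The untruncated prediction equals $\theta_k-\mu_k+\zeta_k$, where

$$\mu_k=\operatorname{tr}\{J_k'(X+R)A_k\},\qquad\zeta_k=\operatorname{tr}(J_k'E\hat\beta_k).$$

*Bias.* Suppose $\|E\|\le\rho$. By Lemma 4(ii), the sum of $\pm A_kJ_k'$ over regular groups has norm at most seven for any choice of signs. Duality of the spectral and nuclear norms, with the second part of Lemma 4(ii), gives

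$$\sum_{k\text{ regular}}|\mu_k|\le C\rho\gamma+7\|R\|_*.\tag{A5}$$

*Noise.* Let $I_k$ indicate that $k$ is regular, $\|Q_kE\|\le\rho$ and $|\mu_k|\le\rho$. Both $I_k$ and $\hat\beta_k$ depend only on the rows of $E$ in groups after $k$. Given those rows, $I_k\zeta_k$ has mean zero. By Lemma 4(i), its variance is at most $49n_k\nu^2/G$, where $n_k$ is the number of cohorts in group $k$. These variables are martingale differences in reverse order, so

$$\mathbb E\Big(\sum_kI_k\zeta_k\Big)^2=\sum_k\mathbb E\,I_k\zeta_k^2\le49\nu^2.\tag{A6}$$

*Truncation.* If $I_k=1$, truncation changes the prediction by at most $(|\zeta_k|-\rho)_+\le\zeta_k^2/\rho$. In all cases $|\hat\theta_k-\theta_k|\le4\rho$. When $\|E\|\le\rho$, we can have $I_k=0$ only if $k$ is irregular or $|\mu_k|>\rho$. On that event, therefore,

$$\Big|\sum_k(\hat\theta_k-\theta_k)\Big|\le8\rho\gamma+4\sum_{k\text{ regular}}|\mu_k|+\Big|\sum_kI_k\zeta_k\Big|+\frac1\rho\sum_kI_k\zeta_k^2.$$

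By Lemma 2 with $u=G/\ell$, the complementary event contributes at most $4\rho Ge^{-G/\ell}\le C\rho$ to the expected error. Take expectations using (A5), (A6) and $\nu\le\rho\sqrt\ell$. Add the two classes and $\mathbb E|\operatorname{tr}[\varepsilon]|\le\nu$. This proves the first bound. Under Assumption 3, $q\le r$ and $\sum_{j>q}d_j\le r\rho$, which gives the second. ∎

## References

Abbasi-Yadkori, Y., D. Pál and C. Szepesvári. 2011. "Improved Algorithms for Linear Stochastic Bandits." *NeurIPS*.

Alexopoulos, A. 2026. "Bias-Robust Causal Inference for Panel Data." arXiv:2608.09837.

Arkhangelsky, D. and A. Samkov. 2024. "Sequential Synthetic Difference in Differences." arXiv:2404.00164.

Armstrong, T., M. Weidner and A. Zeleneev. 2022. "Robust Estimation and Inference in Panels with Interactive Fixed Effects." arXiv:2210.06639.

Arveson, W. 1975. "Interpolation Problems in Nest Algebras." *Journal of Functional Analysis* 20.

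Athey, S., M. Bayati, N. Doudchenko, G. Imbens and K. Khosravi. 2021. "Matrix Completion Methods for Causal Panel Data Models." *Journal of the American Statistical Association* 116.

Bai, J. and S. Ng. 2021. "Matrix Completion, Counterfactuals, and Factor Analysis of Missing Data." *Journal of the American Statistical Association* 116.

Ben-Michael, E., A. Feller and J. Rothstein. 2022. "Synthetic Controls with Staggered Adoption." *Journal of the Royal Statistical Society B* 84.

Callaway, B. and E. Tsyawo. 2023. "Treatment Effects in Staggered Adoption Designs with Non-Parallel Trends." arXiv:2308.02899.

Chen, J. 2023. "Synthetic Control as Online Linear Regression." *Econometrica* 91.

Choi, J. and M. Yuan. 2023. "Matrix Completion When Missing Is Not at Random and Its Applications in Causal Panel Data Models." arXiv:2308.02364.

Imai, K., I. S. Kim and E. Wang. 2023. "Matching Methods for Causal Inference with Time-Series Cross-Sectional Data." *American Journal of Political Science* 67.

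Lai, T. L. and C. Z. Wei. 1982. "Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems." *Annals of Statistics* 10.

Lattimore, T. and C. Szepesvári. 2020. *Bandit Algorithms*. Cambridge University Press.

Liu, L., Y. Wang and Y. Xu. 2024. "A Practical Guide to Counterfactual Estimators for Causal Inference with Time-Series Cross-Sectional Data." *American Journal of Political Science* 68. arXiv:2107.00856.

Rambachan, A. and J. Roth. 2023. "A More Credible Approach to Parallel Trends." *Review of Economic Studies* 90.

Roth, J. 2022. "Pretest with Caution: Event-Study Estimates after Testing for Parallel Trends." *American Economic Review: Insights* 4.

Russac, Y., C. Vernade and O. Cappé. 2019. "Weighted Linear Bandits for Non-Stationary Environments." *NeurIPS*.

Wang, Y. and Y. Xu. 2026. "Design-Robust Estimators for Causal Panel Analysis." arXiv:2612.19704.

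Xu, Y. 2017. "Generalized Synthetic Control Method: Causal Inference with Interactive Fixed Effects Models." *Political Analysis* 25.

Yan, Y. and M. Wainwright. 2024. "Entrywise Inference for Missing Panel Data: A Simple and Instance-Optimal Approach." arXiv:2401.13665.

Zhu, Y. 2019. "How Well Can We Learn Large Factor Models without Assuming Strong Factors?" arXiv:1910.10382.
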